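# How Often Adaptive Rejection Sampling Must Rebuild Its Hat

Claude

*Autonomous unpublished manuscript*

Adaptive rejection sampling bounds a log-concave density by a hat built from tangent planes of its logarithm, and turns rejected points into new points of contact. Since rebuilding a bivariate hat is slow, Hörmann proposed adding these points in batches. We determine how far this can be pushed. Fix the dimension $d\ge2$, and consider starting hats with a bounded number of planes and a bounded rejection constant. After a fixed number $r$ of equal batches with $N$ points in all, the worst-case expected rejection constant is $1+\Theta(N^{-(2/d)(1-(d+1)^{-r})})$. The law $1+O(N^{-2/d})$ holds for equal batches up to a size of order $N/\log\log N$, and fails in the worst case beyond it. In the plane we give one smooth density, started at its mode, for which every rule for the batch sizes needs $\Omega(\log\log N)$ rebuilds to reach this law. In contrast, two rebuilds suffice if further points are drawn from an explicit distribution determined by the hat.

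Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Adaptive rejection sampling, log-concave distributions, batches, lower bounds, Macbeath regions

## 1. INTRODUCTION

Adaptive rejection sampling was introduced for univariate log-concave densities in [Gilks and Wild 1992]. Multivariate versions appear in [Leydold and Hörmann 1998] and, for the plane, in [Hörmann 2000]. The latter paper derives the rejection constant $\alpha=1+O(N^{-2/d})$ for a regular grid of $N$ design points, with a constant that depends on a bound for the second derivatives. It conjectures the same law for adaptively chosen points. This is also the order of best approximation of smooth convex surfaces by tangent planes [Gruber 1993].

In Hörmann's generator each change of the hat requires a new triangulation and a new guide table. He therefore suggests collecting several rejected points, for example five, before rebuilding, and notes a slight loss in acceptance probability. It is natural to ask whether a few very large batches would do as well.

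We know of no earlier analysis of this question. A single batch of random tangent planes is studied for smooth convex bodies in [Böröczky and Reitzner 2004]. The samplers of [Erraqabi et al. 2016] and [Achddou et al. 2019] work in stages, but their hats rest on smoothness assumptions. The lower bounds of [Achddou et al. 2019] and [Chewi et al. 2023] count rejections or evaluations rather than rebuilds.

The closest relative comes from clustering. For the standard normal density, the gap between the logarithms of hat and density is half the squared distance to the nearest design point. Thus adaptive rejection sampling resembles $k$-means++ [Arthur and Vassilvitskii 2007], and the batched version resembles $k$-means$\|$ [Bahmani et al. 2012], whose number of rounds is analysed in [Rozhoň 2020]. Thresholds of order $\log\log N$ also occur for batched bandits [Gao et al. 2019]. These results do not cover tangent-plane hats for general log-concave densities.

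For the plane we obtain the following picture, given a starting hat of bounded size and bounded rejection constant. One, two, three, … equal batches leave a worst-case excess $E\alpha-1$ of exact order
$$N^{-2/3},\quad N^{-8/9},\quad N^{-26/27},\ \dots$$
To reach $O(1/N)$, a number of rebuilds of order $\log\log N$ is sufficient. This order is also necessary, even if the batch sizes are chosen adaptively with full knowledge of the density.

Section 2 describes the method. Section 3 proves the lower bounds and Section 4 the matching upper bound. Section 5 shows that a different choice of points needs only two rebuilds.

## 2. BATCHED ADAPTIVE REJECTION SAMPLING

Let $D\subset R^d$, $d\ge2$, be open and convex. Let $f=e^{-\varphi}$ be integrable on $D$, with $\varphi$ convex. Write $\ell_y$ for a tangent (supporting) plane of $\varphi$ at $y$. A finite set of design points defines on $D$ the functions
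$$m=\max_y\ell_y,\qquad h=e^{-m},\qquad \rho=\varphi-m\ge0 .$$
The volume between hat and density is $W=\int_D(h-f)$, and the rejection constant is $\alpha=1+W/\int f$.

**Algorithm 1.** *Batched adaptive rejection sampling*

Set-up: Construct a hat $h_0$ with $\alpha_0<\infty$ from $N_0$ starting values.

For $j=1,\dots,r$:
1. Choose a batch size $b_j\ge1$.
2. Run the rejection method with hat $h_{j-1}$ until $b_j$ points have been rejected.
3. Add these points to the design points and construct the new hat $h_j$.

The size $b_j$ may depend on $f$ and on everything that happened before round $j$. Put $t_j=b_j/W_{j-1}$. (If $W_{j-1}=0$, keep the hat and put $t_j=\infty$.) Given the past, the new points are independent with density proportional to $h_{j-1}-f$. So if $w=\int_B(h_{j-1}-f)$, they miss the set $B$ with probability at most $e^{-t_jw}$, and hit it with probability at most $t_jw$.

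Throughout, $|B|$ is the volume of a set $B$, and
$$\kappa=\frac1{d+1},\qquad p=\frac2d,\qquad \gamma=\frac2{d+2},\qquad\text{so that}\quad \gamma<2\kappa<p\le1 .$$
Positive constants $c,C$ may change from line to line. They depend only on $d$, and in Sections 4 and 5 also on upper bounds for $N_0$ and $\alpha_0$.

The local scale of $\varphi$ is described by the symmetric convex sets
$$M(x,\delta)=\{y:\ x\pm y\in D,\ \ \varphi(x+y)+\varphi(x-y)-2\varphi(x)\le\delta\}.$$

**LEMMA 1.** *Let $0<\delta\le1$. A design point in $x+\frac14M(x,\delta)$ forces $\rho(x)\le\delta/2$. If $\rho_{j-1}(x)>\delta$, then*
$$P(\rho_j(x)>\delta\mid\text{past})\le\exp\big(-c\,t_j\,\rho_{j-1}(x)f(x)\,|M(x,\delta)|\big).$$

PROOF. Let $y\in\frac14M(x,\delta)$. The function $\varphi-\ell_x$ is nonnegative, vanishes at $x$, and is at most $\delta/2$ at $x+2y$. Hence $\varphi(x)-2\varphi(x+y)+\varphi(x+2y)\le\delta/2$. Convexity of $m$ gives $m(x)\ge2m(x+y)-\varphi(x+2y)$, and therefore
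$$\rho(x)\le2\rho(x+y)+\delta/2 .$$
This proves the first claim. It also shows that $\rho\ge\rho(x)/4$ on $x+\frac14M(x,\delta)$ when $\rho(x)>\delta$. Now use $h-f\ge f\rho$ and $f(x+y)+f(x-y)\ge2e^{-1/2}f(x)$. $\square$

## 3. THE LOWER BOUNDS IN DETAIL

Our examples have thin shells of high curvature at many distances from the boundary of a ball. In each round one shell attracts almost all rejected points, so that a shell further inside is left with a poor hat.

Let $D$ be the open unit ball and $q(x)=1-|x|^2$. For weights $\lambda_k\ge0$ with $\sum\lambda_k=1$ and $\lambda_0\ge1/2$, put
$$\varphi(x)=\psi(q(x)),\qquad \psi(q)=\sum_{k\ge0}\frac{\lambda_k}{1+2^kq}. \tag{1}$$
This function is smooth and strictly convex on $D$. The only starting value is the mode $0$. Thus $e^{-1}\le f\le h_j\le1$, $\alpha_0\le e$, $\rho_j\le1$ and $\rho_j/e\le h_j-f\le\rho_j$. We write $f_*$ for the density with $\lambda_k=1/((k+1)(k+2))$.

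The next lemma reduces the algorithm to a scalar recursion. Let $L_j=-\log W_j$ and $s_k=\frac{d+1}{d+2}\,k\log2$, and define
$$F_0(s)=s,\qquad F_j(s)=\max\{F_{j-1}(s),\ p(\log t_j-F_{j-1}(s))\}. \tag{2}$$

**LEMMA 2.** *For every rule for the batch sizes, every $j\ge0$ and every $k$ with $\lambda_k>0$, there is a random variable $\xi_{j,k}\ge0$ such that*
$$L_j\le F_j(s_k)+\kappa s_k+\xi_{j,k},\qquad E\xi_{j,k}\le C(j+1)\log(2/\lambda_k).$$

PROOF. The shell $S_k=\{1/4\le2^kq\le1/2\}$ has volume of order $2^{-k}$. Fix $x\in S_k$ and write $\lambda=\lambda_k$. The norm $\|z\|^2=4^k(x\cdot z)^2+2^k|z|^2$ has a unit ball with volume of order $v=2^{-k(d+1)/2}$. Put $\Delta(x,y)=\varphi(x)-\ell_y(x)$.

*Geometry.* If $\|y-x\|\le1/20$, then $q(y)\ge2^{-k-3}$. Since $|\psi'|\le1/q$ and $\psi''\le2/q^2$, the Hessian form $4\psi''(y\cdot z)^2+2|\psi'||z|^2$ at such a point is at most $C\|z\|^2$. Consequently
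$$\Delta(y,y')\le C\|y-y'\|^2\ \text{ on this ball},\qquad |M(x,\delta)|\ge cv\delta^{d/2}\ \text{ for }\delta\le1. \tag{3}$$

For a converse, put $u=2^kq(x)$ and $w=2^kq(y)$. The term with index $k$ in (1) alone gives
$$\Delta(x,y)\ge\frac{\lambda}{(1+w)^2}\Big(\frac{(u-w)^2}{1+u}+2^k|x-y|^2\Big).$$
If $\Delta(x,y)\le c_1\lambda$ with $c_1$ small, this forces $w\le1$. With $z=y-x$ we have $u-w=2^k(2x\cdot z+|z|^2)$, and so
$$\|y-x\|^2\le C\Delta(x,y)/\lambda\le1/400. \tag{4}$$

Now let $\delta\le c_1\lambda$ and $\delta<\rho(x)$, and put $V=\{y:\Delta(x,y)\le\delta\}$. By (4), $|V|\le Cv(\delta/\lambda)^{d/2}$. Moreover $\rho\le C\rho(x)/\lambda$ on $V$. This is trivial if $\rho(x)\ge c_1\lambda$. Otherwise apply (4) also to the design point $y'$ with $\Delta(x,y')=\rho(x)$, and use $\rho(y)\le\Delta(y,y')$ together with (3).

*One round.* Condition on the past, and put
$$\rho^*=\min\{\rho_{j-1}(x),\ (t_jv\rho_{j-1}(x))^{-p}\}.$$
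Lemma 1 and (3) give
$$P(\rho_j(x)>\theta\rho^*)\le\exp(-c\theta^{d/2})\qquad(\theta\ge1).$$
For $\rho_j(x)\le\delta=\rho^*/\theta$, a new point must hit $V$. Hence
$$P(\rho_j(x)\le\rho^*/\theta)\le C\lambda^{-1-d/2}\theta^{-d/2}\qquad(\theta\ge1/(c_1\lambda)).$$
Thus the conditional expectation of $|\log(\rho_j(x)/\rho^*)|$ is at most $C\log(2/\lambda)$.

*All rounds.* Let $Y_j=s_k-\log\rho_j(x)$. Since $p\log v=-(1+p)s_k$,
$$s_k-\log\rho^*=\max\{Y_{j-1},\ p(\log t_j-Y_{j-1})\}.$$
This is the map in (2), and it is 1-Lipschitz because $p\le1$. Also $1/12\le\rho_0(x)\le1$. It follows that
$$E|Y_j-F_j(s_k)|\le C(j+1)\log(2/\lambda).$$
Finally $W_j\ge e^{-1}\int_{S_k}\rho_j$. By Jensen's inequality, $L_j$ is at most $C+k\log2-s_k$ plus the average of $Y_j$ over $S_k$. As $k\log2-s_k=\kappa s_k$, we may take for $\xi_{j,k}$ a constant plus the average of $|Y_j-F_j(s_k)|$. $\square$

We first treat a constant batch size, as in Hörmann's proposal.

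**THEOREM 1.** *Run Algorithm 1 from the mode with $r\ge1$ batches of size $b\ge3$, and let $N=rb$.*

*(a) For some density of the form (1), depending on $r$ and $b$,*
$$E\alpha_r-1\ge c(d,r)\,b^{-p(1-\kappa^r)}.$$

*(b) For the fixed density $f_*$,*
$$E\alpha_r-1\ge b^{-p(1-\kappa^r)}(\log b)^{-Cr^2}.$$
*Hence $E\alpha_r=1+O(N^{-2/d})$ requires $r\ge(1-o(1))\log_{d+1}\log N$.*

PROOF. Let $n=\log b$ and $\beta_j=pn(1-\kappa^j)$. We have $|L_0|\le C$, so $|\log t_1-n|\le C$. For $2\le i\le j$ we have $\log t_i\le n+L_{j-1}$ and $F_{i-1}(s)\ge p(\log t_1-s)$. Therefore
$$F_j(s)\le\max\{s,\ p(n-s),\ p(n+L_{j-1}-p(n-s))\}+C .$$
Choose $\sigma_j=pn\kappa^{j-1}/(1+p)$ and put $g=p(n-\sigma_j)$. Using $(p-\kappa)/(1+p)=\kappa$, one checks that
$$\sigma_j\le g,\qquad p(n+\beta_{j-1}-g)=g,\qquad g+\kappa\sigma_j=\beta_j .$$
Take $k_j$ with $|s_{k_j}-\sigma_j|\le1$. Lemma 2 yields
$$(L_j-\beta_j)_+\le(L_{j-1}-\beta_{j-1})_++\xi_{j,k_j}+C .$$
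Hence $EL_r\le\beta_r+Cr\sum_{j\le r}\log(2/\lambda_{k_j})$, and $EW_r\ge\exp(-EL_r)$.

For (a), give weight $1/2$ to the index $0$ and a further $1/(2r)$ to each $k_j$. For (b), use $k_j\le Cn$. For the last claim we may assume $r\le\log\log N$. Then $\log b\sim\log N$, and the assumed law forces $\kappa^r\log N=O((\log\log N)^3)$. $\square$

One might hope to escape this bound with well-chosen unequal batches. In the plane, however, $p=1$ and each step of (2) is a reflection. A reflection can flatten the profile $F$ only over a bounded range of scales.

**THEOREM 2.** *Let $d=2$, and run Algorithm 1 for $f_*$ from the mode. For $r\ge1$, $N\ge3$ and every rule with all $b_j\le N$,*
$$E\alpha_r-1\ge N^{-1+8^{-r-1}}(\log N)^{-Cr^2}.$$
*Hence $E\alpha_r=1+O(1/N)$ requires $r\ge(1-o(1))\log_8\log N$.*

PROOF. Let $n=\log N$. Each $F_j$ is 1-Lipschitz, so Lemma 2 extends to all $s\ge0$. After summing the error terms over $j$, it reads
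$$L_j\le F_j(s)+s/3+\xi(s)\quad(0\le j\le r),\qquad \xi(s)\ge0,\quad E\xi(s)\le Cr^2\log(2+s).$$
Since $\log t_j\le n+L_{j-1}$, the second entry of the maximum in (2) is at most $n+s/3+\xi(s)$. For $0\le s\le n$ we obtain
$$L_r-s/3-\xi(s)\le F_r(s)\le n+s/3+\xi(s).$$
So $G_j(s)=|F_j(s)-F_j(0)|$ satisfies $G_0(s)=s$ and
$$G_r(s)\le n-L_r+s/3+\xi(s)+\xi(0). \tag{5}$$

Step $j$ reflects all values below $\frac12\log t_j$ in that level. Let $a$ be the distance of $F_{j-1}(0)$ from the level. If $F_{j-1}(s)$ lies on the same side as $F_{j-1}(0)$, then $G_j(s)=G_{j-1}(s)$. Otherwise $a\le G_{j-1}(s)\le s$ and $G_j(s)=|G_{j-1}(s)-2a|$. In both cases
$$G_{j-1}(s)-G_j(s)\le2\min\{(s-a)_+,\,a\}.$$
The integral of the right side against $ds/s^2$ over $(0,\infty)$ is at most $2\log2$, whatever the value of $a$.

Put $u=8^{-r-1}n$. Then
$$\int_u^n\Big(G_r(s)-\frac s3\Big)\frac{ds}{s^2}\ge\frac23\log\frac nu-2r\log2=2\log2>1 .$$
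Insert (5), take expectations, and use $\int_u^ns^{-2}ds\le1/u$. This gives
$$n-EL_r\ge u-Cr^2\log(2+n).$$
Jensen's inequality proves the first claim, and the second follows as in Theorem 1. $\square$

## 4. THE MATCHING UPPER BOUND

We now show that no log-concave density is worse for equal batches than those of Theorem 1. For a bounded convex set $K$ with interior points and $x\in K$, let
$$A(x)=A_K(x)=(K-x)\cap(x-K),\qquad a(x)=|A(x)| .$$
The set $x+A(x)$ is the Macbeath region of $x$. We use the classical bound for the wet part of a convex body ([Bárány and Larman 1988]; see also [Bárány 2008]):
$$|\{x\in K:a(x)\le s\}|\le C|K|^{1-2\kappa}s^{2\kappa}\qquad(s>0). \tag{6}$$
We also use the standard inclusions
$$(1-\theta)A(x)\subset A(y)\subset(1+\theta)A(x)\quad\text{for } y=x+\theta w,\ w\in A(x),\ 0\le\theta<1. \tag{7}$$
They follow from the identities $y\pm(1-\theta)u=\theta(x+w)+(1-\theta)(x\pm u)$ and $(1+\theta)x\pm u=(y\pm u)+\theta(x-w)$.

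**LEMMA 3.** *Let $K\subset D$, and suppose that $\varphi$ minus some affine function takes values in $[0,\eta]$ on $K$. Put $\mu(x,\delta)=|M(x,\delta)\cap A(x)|$ and $K^v=\{x\in K:v\le a(x)<2v\}$. For $\tau,v>0$ and $0<\delta\le\eta$,*
$$\int_0^\eta\!\!\int_{K^v}e^{-\tau\mu(x,\delta')}dx\,d\delta'\le C|K|^{1-2\kappa}v^{2\kappa}\,\eta\,(\tau v)^{-p}, \tag{8}$$
$$\int_{K^v}e^{-\tau\mu(x,\delta)}dx\le C|K|^{1-2\kappa}v^{2\kappa}\min\{1,(\eta/\delta)(\tau v)^{-p}\}, \tag{9}$$
$$\int_Ke^{-\tau\mu(x,\delta)}dx\le C|K|^{1-2\kappa}\tau^{-2\kappa}(\eta/\delta)^{d\kappa}. \tag{10}$$

PROOF. Subtract the affine function. For $s>0$ let $B_\delta=\{x\in K:\mu(x,\delta)\le s\}$. We claim that for every interior point $y$,
$$\int_0^\eta|B_\delta\cap(y+\tfrac12A(y))|\,d\delta\le C\eta\,a(y)\,(s/a(y))^p. \tag{11}$$
Choose $u_1,\dots,u_d$ in the closure of $A(y)$ with maximal determinant. Then $A(y)\subset\sum_i[-u_i,u_i]$, and the determinant is of order $a(y)$. Take $\varepsilon=C(s/a(y))^{1/d}$ so that the convex hull of the $\pm\varepsilon u_i$ has volume greater than $s$. If $\varepsilon>1/8$, then (11) is trivial.

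Otherwise every $x\in B_\delta\cap(y+\frac12A(y))$ satisfies, for some $i$,
$$\varphi(x+\varepsilon u_i)+\varphi(x-\varepsilon u_i)-2\varphi(x)>\delta .$$
On $y+\frac58A(y)$ the slopes of $t\mapsto\varphi(x+tu_i)$ lie in $[-4\eta,4\eta]$. So along each chord of $y+\frac12A(y)$ parallel to $u_i$, the integral of this second difference with respect to $t$ is at most $8\eta\varepsilon^2$. Integration over the other coordinates and summation over $i$ give (11).

For $x\in K^v$ and $y\in x+\frac13A(x)$, (7) shows that $x\in y+\frac12A(y)$ and $cv\le a(y)\le Cv$. By Fubini's theorem,
$$|B_\delta\cap K^v|\le C\int_{cv\le a(y)\le Cv}\frac{|B_\delta\cap(y+\frac12A(y))|}{a(y)}\,dy .$$
Integrate over $\delta$, apply (11) and (6), and then integrate against $\tau e^{-\tau s}ds$. This proves (8). Monotonicity in $\delta$ and (6) give (9). Summation over dyadic $v$ gives (10), since $p>2\kappa$. $\square$

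Rescale $f$ and $x$ so that $\sup f=\int f=1$; then $\alpha=1+W$. Let $K_z=\{\varphi\le z\}$. Contracting towards a point with $\varphi\le1/2$ shows that $|K_z|\le(2z)^d|K_1|$ for $z\ge1$, and likewise for the sublevel sets of $m_0$. Since $\int_0^\infty e^{-z}|K_z|dz=1$ and $|\{m_0\le1\}|\le e\alpha_0$,
$$c\le|K_z|\le|\{m_0\le z\}|\le Cz^d\qquad(z\ge1).$$
Integrating $h_0((x+y)/2)\ge h_0(y)^{1/2}f(x)$ over $x$ gives $h_0\le4^d\alpha_0^2$. Thus $m_j\ge-C_0$ for a constant $C_0\ge0$.

It follows that $W_j\le C(I_j+J_j)$, where
$$I_j=\int_0^1\!\!\int_{\rho_j>\delta}f\,dx\,d\delta,\qquad J_j=\int_0^\infty e^{-z}\,|\{x\notin K_{z+1}:m_j(x)<z\}|\,dz .$$
Indeed, if $\rho(x)\le C_0+2$, then $h-f\le Cf\min(\rho,1)$ at $x$. Otherwise $\varphi(x)>m(x)_++2$, and $x$ contributes at least $c\,h(x)$ to $J_j$.

Below, $\|\cdot\|_3$ is the $L^3$ norm of a random variable.

**LEMMA 4.** *Let all batches have size $b$, and let $\mathcal E$ be the event $t_1+\dots+t_j\ge t$, where $j\ge1$ and $t>0$. Then*
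$$\|J_j1_{\mathcal E}\|_3\le C\max(b,t)^{-2\kappa},\qquad \|W_j1_{\mathcal E}\|_3\le C\min\{(bt)^{-\kappa},\,t^{-\gamma}\}.$$

PROOF. By Minkowski's inequality it suffices to integrate cube roots of probabilities. In the exponential bounds below, the cube root only changes $c$. Note that $t_1\ge b/\alpha_0$.

*The term $I_j$.* By Lemma 1,
$$1\{\rho_j(x)>\delta\}\exp\Big(cf(x)|M(x,\delta)|\sum_{i\le j}t_i\rho_{i-1}(x)\Big)$$
is a supermartingale in $j$. Hence
$$P(\rho_j(x)>\delta,\ \mathcal E)\le1\{\rho_0(x)>\delta\}\exp\big(-c\max(b\rho_0(x),t\delta)\,f(x)|M(x,\delta)|\big).$$
Group the points $x$ according to $k\le\varphi(x)<k+1$ and $\eta/2<\min(\rho_0(x),1)\le\eta$, with $\eta=1,\frac12,\frac14,\dots$. For $\eta<1$ the group is covered by the $N_0$ convex sets $K_{k+1}\cap\{\varphi-\ell\le\eta\}$, where $\ell$ is a starting plane. For $\eta=1$ we use $K_{k+1}$ itself, on which $0\le\varphi\le k+1$. By (10) the group contributes at most
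$$C(k+1)^Ce^{-(1-2\kappa)k}\int_0^\eta\max(b\eta,t\delta)^{-2\kappa}(\eta/\delta)^{d\kappa}\,d\delta .$$
Splitting at $\delta=b\eta/t$ bounds the integral by $C\eta^{1-2\kappa}(bt)^{-\kappa}$. The sums over $k$ and $\eta$ converge, so $\|I_j1_{\mathcal E}\|_3\le C(bt)^{-\kappa}$.

If we group by $k$ only, we obtain instead
$$\|I_j1_{\mathcal E}\|_3\le C\int_0^1\min\{1,(t\delta)^{-2\kappa}\delta^{-d\kappa}\}\,d\delta\le Ct^{-\gamma}.$$

*The term $J_j$.* Fix $z\ge0$ and put $K=K_{z+1}$. The mean of $a$ over $K$ is $2^{-d}|K|$, so we can place the origin at a point with $a(0)\ge c$. Write a point of $D$ outside the closure of $K$ as $x=(1+s)y$, with $y\in\partial K$. Put
$$s'=\min(s,\tfrac12),\qquad x'=(1-s')y,\qquad B=\tfrac34x+\tfrac14(x'+A(x')).$$
A linear functional that attains its maximum $1$ over $\overline K$ at $y$ is at least $1-2s'$ on $x'+A(x')$. It therefore exceeds $1$ on $B$, and so $B\subset D\setminus K$.

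As long as $m(x)<z$, convexity gives $m\le z+1/4$ on $B$, and thus $h-f\ge ce^{-z}$ there. The tangent plane at a point of $B$ exceeds $z+1$ at that point and is at most $z+1$ on $K$. Hence it exceeds $z$ at $x$. The same supermartingale argument gives, with $\tau=\max(b,t)$,
$$P(m_j(x)<z,\ \mathcal E)\le1\{m_0(x)<z\}\exp(-c\tau e^{-z}a(x')).$$
For $s\le1/2$, the map $x\mapsto x'$ is injective and shrinks volume by a factor of at most $3^{d-1}$, so (6) applies. For $s>1/2$ we have $a(x')\ge2^{-d}a(0)\ge c$. In both cases the integral over $x$ is at most $C(z+1)^d(\tau e^{-z})^{-2\kappa}$. Integration against $e^{-z}dz$ proves the bound for $J_j$.

Finally, $\tau^{-2\kappa}\le\min\{(bt)^{-\kappa},t^{-\gamma}\}$. $\square$

**THEOREM 3.** *For every log-concave density, Algorithm 1 with $r\ge1$ batches of size $b$ satisfies*
$$E\alpha_r-1\le C\,b^{-p(1-\kappa^r)} .$$
*If $N=rb\ge3$ and $r\ge2\lceil\log_{d+1}\log N\rceil$, then $E\alpha_r-1\le CN^{-2/d}$. The constant depends only on $d$ and on upper bounds for $N_0$ and $\alpha_0$.*

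PROOF. Write $w_j=EW_j$. For $i<j$ with $w_i>0$, put $t=(j-i)b/w_i$ and $U=t_1+\dots+t_j$. Since $U\ge(j-i)b/W_i$, Markov's inequality gives $P(U<2^{-l}t)\le2^{-l}$. By Hölder's inequality,
$$w_j\le C\sum_{l\ge0}2^{-2l/3}\,\big\|W_j1\{U\ge2^{-l}t\}\big\|_3. \tag{12}$$
As $\kappa,\gamma\le1/2$, Lemma 4 now yields
$$w_j\le C(w_{j-1}/b^2)^{\kappa},\qquad w_j\le C\Big(\frac{w_i}{(j-i)b}\Big)^{\gamma}.$$
The first inequality says that $b^pw_j\le C(b^pw_{j-1})^\kappa$. Iteration gives $b^pw_r\le Cb^{p\kappa^r}$, uniformly in $r$.

Thus $w_{r_0}\le Cb^{-p}$ for $r_0=\lceil\log_{d+1}\log N\rceil$. Put $H_l=(2^lb)^pw_{r_0+2^l-1}$. Since $(1+p)\gamma=p$, the second inequality gives $H_{l+1}\le CH_l^\gamma$, so $H_l$ is bounded. To finish, take the largest $l$ with $r_0+2^l-1\le r$; it satisfies $2^l\ge r/4$. $\square$

Theorems 1 and 3 give the exact worst-case order for each fixed number of equal batches. They also show that the largest constant batch size that preserves the law $1+O(N^{-2/d})$ has order $N/\log\log N$.

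## 5. AN ALGORITHM WITH TWO REBUILDS

The lower bounds concern the use of rejected points alone. After one batch, the hat already shows where the difficult regions lie, and we can place points there directly.

**Algorithm 2.** *Two rebuilds*

1. Add $b$ points rejected under $h_0$, and construct $h_1$.
2. Put $Q(x)=\{y:\ x\pm y\in D,\ m_1(x\pm y)\le m_1(x)+1\}$. Let $g$ be the probability density on $D$ proportional to $h_1(x)^{1-\gamma}|Q(x)|^{-\gamma}$.
3. Add $b$ points rejected under $h_1$ and $b$ independent points from $g$, and construct $h_2$.

**THEOREM 4.** *For every log-concave density, Algorithm 2 satisfies $E\alpha_2-1\le Cb^{-2/d}$, with a constant as in Theorem 3.*

PROOF. We keep the normalisation of Section 4. On $\{k\le m_1<k+1\}$, the set $Q(x)$ contains $A_{\{m_1\le k+1\}}(x)$. By (6) and $\gamma<2\kappa$, the normalising integral of $g$ is at most
$$C\sum_{k\ge-C}e^{-(1-\gamma)k}(|k|+1)^d\le C .$$

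Fix $x$ with $k\le\varphi(x)<k+1$. Let $K=K_{k+2}$, $A=A_K(x)$, $a=|A|$ and $S=\{m_1\le k+3\}\supset K$. Call $x$ *bad* if $A_S(x)\not\subset8A$.

If $x$ is bad, there is $y\in\partial A$ with $x\pm8y\in S$ and, after a change of sign, $\varphi(x+y)=k+2$. A subgradient $u$ at $x+y$ satisfies $u\cdot y\ge1$, and $|u\cdot w|\le u\cdot y$ for $w\in A$. So $\varphi\ge k+4$ on $x+4y+\frac12A$, and this set lies in $S$ by convexity. Therefore it contains no point of the first batch, although $h_0-f\ge ce^{-k}$ on it. It also contains one of $C$ translates of $\frac14A$ that can be fixed in advance. Hence
$$P(x\text{ is bad})\le C\exp(-cbe^{-k}a).$$

If $x$ is not bad and $x'\in x+\frac14A$, then (7) gives $Q(x')\subset A_S(x')\subset16A$. Thus $g(x')\ge ce^{-(1-\gamma)k}a^{-\gamma}$. By the two parts of Lemma 1, with $\mu=\mu(x,\delta)$ taken for $K$,
$$P(\rho_2(x)>\delta,\ t_2\ge t)\le\exp(-cbe^{-(1-\gamma)k}a^{-\gamma}\mu)+C\exp(-cbe^{-k}a-cte^{-k}\delta\mu).$$

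We integrate as in Lemma 4, over dyadic classes $K^v$ with $v\le|K|$. By (8) and $p(1-\gamma)=\gamma$, the first term contributes at most
$$C\sum_k(k+2)^Ce^{-(1-\gamma)k}\,b^{-p}\sum_vv^{2\kappa-\gamma}\le Cb^{-p}.$$
By (9) and $p/(1+p)=\gamma$, the second term contributes at most
$$C\sum_k(k+2)^Ce^{-k}\sum_vv^{2\kappa}\,(te^{-k}v)^{-\gamma}\exp(-cbe^{-k}v)\le Cb^{\gamma-2\kappa}t^{-\gamma}.$$
Lemma 4 bounds the term $J_2$ by the last quantity as well, since the extra points only lower the hat. Altogether,
$$\|W_21\{t_2\ge t\}\|_3\le C\,(b^{-p}+b^{\gamma-2\kappa}t^{-\gamma}).$$
Now apply (12) with $U=t_2$ and $t=b/EW_1$. By Theorem 3, $t\ge cb^{1+2\kappa}$. We obtain $EW_2\le C(b^{-p}+b^{-2\kappa(1+\gamma)})$, and $2\kappa(1+\gamma)\ge p$ for $d\ge2$. $\square$

Theorem 4 counts design points and rebuilds only; we have not analysed the cost of sampling from $g$. For unequal batches in the plane, Theorems 2 and 3 settle the order $\log\log N$ of the number of rebuilds. They do not settle the best exponent for a fixed $r$, which lies between $1-3^{-r}$ and $1-8^{-r-1}$. For $d\ge3$ the steps of (2) are no longer reflections, and our lower bounds cover equal batches only.
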